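\documentclass[12pt, preprint, authoryear]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper, margin = 1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Mean Vector Testing for High-Dimensional Mixing Observations: Minimax Rates and the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent From $n$ independent observations in dimension $p$, a mean vector $\mu$ can be detected once $n\mu^{\top}\mu$ exceeds a multiple of $\sqrt p$. Ayyala et al.\ (2017), Cho et al.\ (2019) and later authors gave sufficient conditions for the same to hold under temporal dependence. We determine how much dependence can be tolerated. For stationary sequences with bounded long-run covariance and mixing coefficients of order $h^{-s}$, the minimax separation for $n\mu^{\top}\mu$ is $\sqrt p+pn^{-\kappa+o(1)}$. Here $\kappa=s(s+1)/(2s+1)$ under strong mixing and $\kappa=\min\{s,(2s+1)/4\}$ under $\rho$-mixing, whereas $\kappa=s$ for Gaussian sequences. The independent-data rate therefore survives up to dimension about $n^{2\kappa}$ and no further, and Gaussian noise is in general not the worst case. The upper bounds need only second moments. Under strong mixing, the lower bound holds against independent Gaussian alternatives. Under $\rho$-mixing with $s\ge1/2$, it holds for a white noise whose distribution is completely known.
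\end{abstract}

\maketitle

\section{Introduction}

Many data sets record a large number of variables over a comparatively short period, so that the dimension is high and the observations are dependent. Let $X_1,\ldots,X_n$ be a stretch of a stationary sequence in $\mathbb R^p$ with mean $\mu$. The one-sample problem is to test
\begin{equation}
\mathcal H_0:\mu=0 \hspace{6mm}\mbox{versus}\hspace{6mm} \mathcal H_A:\mu\neq0 .
\label{eq:one}
\end{equation}
Given two independent series of lengths $n_1,n_2$ with means $\mu^{(1)},\mu^{(2)}$, the two-sample problem is to test
\begin{equation}
\mathcal H_0:\mu^{(1)}=\mu^{(2)} \hspace{6mm}\mbox{versus}\hspace{6mm} \mathcal H_A:\mu^{(1)}\neq\mu^{(2)} .
\label{eq:two}
\end{equation}

\citet{ayyala} extended the tests of \citet{bai} and \citet{chenqin} to $M$-dependent Gaussian sequences with $p=O(n)$ and $M=O(n^{1/8})$. \citet{cho} corrected the proof, after noticing that the inner products of block sums are uncorrelated but not independent. Writing $\Omega_n=n\,\Cov(\bar X_n)$, they obtained at level $\alpha_0$ the local power
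\begin{equation}
\Phi\left(-z_{\alpha_0}+\frac{n\mu^{\top}\mu}{\sqrt{2\tr(\Omega_n^2)}}\right).
\label{eq:power}
\end{equation}
If $\Omega_n$ has bounded eigenvalues, the mean is thus detected as soon as $n\mu^{\top}\mu\gg\sqrt p$, which is optimal even for independent data \citep{baraud}.

The assumptions have since been relaxed in several ways. \citet{wangshao} treat nonlinear causal processes by self-normalization. \citet{zhang} treat a $\beta$-mixing linear innovation model, and \citet{hu} treat linear processes with $p=O(n)$. \citet{wu} calibrates related Euclidean statistics under functional dependence. These are all sufficient conditions, and they do not say where the rate $\sqrt p$ stops being attainable. The closest minimax result that we know is due to \citet[Section 4]{liu}. It concerns a change point in Gaussian noise with unknown temporal covariance, and its lower bound disguises a random mean as a covariance.

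In this article we find the limit under the two standard conditions of strong ($\alpha$-) mixing and $\rho$-mixing, with no model for the process. Suppose that the mixing coefficient at lag $h$ is $O(h^{-s})$ for some $s>0$. We show that the smallest detectable value of $n\mu^{\top}\mu$ is of order $\sqrt p+pn^{-\kappa+o(1)}$, where $\kappa$ equals
\begin{equation}
\kappa_\alpha=\frac{s(s+1)}{2s+1},\qquad \kappa_\rho=\min\left\{s,\frac{2s+1}{4}\right\},\qquad \kappa_G=s
\label{eq:kappa}
\end{equation}
for strongly mixing, $\rho$-mixing and Gaussian sequences respectively. The critical dimension is $n^{2\kappa}$. For $s=1$, for instance, the three critical dimensions are $n^{4/3}$, $n^{3/2}$ and $n^2$. When $p$ is proportional to $n$, the rate $\sqrt p$ holds under strong mixing for $s>1/\sqrt2$ and fails for $s<1/\sqrt2$.

The Gaussian exponent is elementary and is included for comparison. It reflects the bias $\tr\{\Cov(X_t,X_{t+h})\}$ that the tests above are designed to remove. The other two exponents reflect a different obstacle: inner products of distant observations can be centered and still fluctuate much more than under independence. The covariance inequality for mixing variables bounds this effect only by $pn^{-s/2}$, and dimension-free coupling with independent blocks is not available \citep{dehling}. To find its true size we use the mixing condition at all time scales and in both directions of time. Roughly, blocks of length $w$ produce a fluctuation $p(n^{-s}w/n)^{1/2}$. Merging them into longer blocks costs $pw^{-s}$ under strong mixing and $pw^{-s}(w/n)^{1/2}$ under $\rho$-mixing. Balancing these terms gives \eqref{eq:kappa}. The matching lower bounds come from Gaussian processes with a random covariance, arranged so that the covariance between past and future can hardly be predicted from either.

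The article has four further sections. Section \ref{sec:main} states and proves the theorem for \eqref{eq:one}. Section \ref{sec:two} deduces the result for \eqref{eq:two}. Section \ref{sec:power} describes the consequences for the power function \eqref{eq:power}, and Section \ref{sec:end} records what is left open.

\section{Minimax separation for the one sample test}
\label{sec:main}

\subsection{Assumptions and notations}

We write $|\cdot|$ for the Euclidean norm or for cardinality, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the order of symmetric matrices. All intervals are intervals of integers. For $\sigma$-algebras $\mathcal A$ and $\mathcal B$, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. Let $\rho(\mathcal A,\mathcal B)$ be the supremum of $|{\rm Corr}(f,g)|$ over $f\in L^2(\mathcal A)$, $g\in L^2(\mathcal B)$. For a sequence $(\xi_t)$, the coefficients $\alpha(h)$ and $\rho(h)$ refer to $\sigma(\xi_t:t\le0)$ and $\sigma(\xi_t:t\ge h)$.

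Fix $s>0$ and $L>0$. We consider the following conditions.
\begin{enumerate}[label=(A\arabic*)]
\item \label{A1} $X_t=\mu+\xi_t$, where $(\xi_t)_{t\in\mathbb Z}$ is a strictly stationary sequence in $\mathbb R^p$ with mean zero and autocovariances $\Gamma(h)$.
\item \label{A2} $\Omega_\ell=\ell\,\Cov(\bar X_\ell)\preceq2I_p$ for every $\ell\ge1$.
\item \label{A3} $\alpha(h)\le Lh^{-s}$ for every $h\ge1$.
\item \label{A4} $\rho(h)\le Lh^{-s}$ for every $h\ge1$.
\end{enumerate}
The constant $2$ only fixes the scale, so \ref{A2} covers every process with a bounded spectral density matrix. Let $\cP_\alpha$ be the class of noise laws satisfying \ref{A1}, \ref{A2} and \ref{A3}. Let $\cP_\rho$ be the class satisfying \ref{A1}, \ref{A2} and \ref{A4}, and let $\cP_G$ consist of its Gaussian members. Since $\alpha(h)\le\rho(h)$, we have $\cP_G\subset\cP_\rho\subset\cP_\alpha$.

Fix $\delta\in(0,1)$. The minimax separation $\Delta_{n,p}(\cP)$ is the infimum of those $\Delta>0$ for which some test $\varphi(X_1,\ldots,X_n)\in[0,1]$ satisfies
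\begin{equation}\nonumber
\sup_{P\in\cP}\E_{0,P}\,\varphi+\sup_{P\in\cP}\ \sup_{n|\mu|^2\ge\Delta}\E_{\mu,P}(1-\varphi)\le\delta .
\end{equation}
The letters $c$ and $C$ denote positive constants that never depend on $n$, $p$, $\mu$ or $P$.

We use three known inequalities.
\begin{enumerate}[label=(F\arabic*)]
\item \label{F1} Let $U$ and $V$ take values in a Euclidean space and be measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, with $|U|\le u$ and $|V|\le v$. Then, whatever the dimension \citep{dp},
\[
|\E\langle U,V\rangle-\langle\E U,\E V\rangle|\le10\,\alpha(\mathcal A,\mathcal B)\,uv .
\]
Taking $U$ to be the direction of $f=\E(V|\mathcal A)-\E V$ gives $\E|f|\le10\,\alpha(\mathcal A,\mathcal B)\,v$. The definition of $\rho$, applied to each coordinate, gives $\E|f|^2\le\rho(\mathcal A,\mathcal B)^2v^2$.
\item \label{F2} Martingale differences $d_j$ in a Euclidean space satisfy $\E|\sum d_j|\le C\,\E(\sum|d_j|^2)^{1/2}$ with an absolute constant. This is the inequality of \citet{davis}. The vector case follows from the scalar one by taking inner products with an independent standard Gaussian vector.
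\item \label{F3} Let $G$ have independent $N(0,1)$ entries, and let $M_1,M_2$ be fixed matrices. For $x>0$, with probability at least $1-e^{-x^2/2}$,
\[
\|M_1GM_2^{\top}\|\le\|M_1\|_F\|M_2\|+\|M_1\|\|M_2\|_F+x\|M_1\|\|M_2\| .
\]
This is the Chevet--Gordon bound together with Gaussian concentration \citep[Propositions 10.1 and 10.3]{halko}. It remains true if a fixed set of entries of $G$ is replaced by zeros, since this increases neither the mean of the norm nor its Lipschitz constant.
\end{enumerate}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $(\cP,\kappa)$ be one of $(\cP_\alpha,\kappa_\alpha)$, $(\cP_\rho,\kappa_\rho)$ and $(\cP_G,\kappa_G)$, with the exponents \eqref{eq:kappa}, and let $\varepsilon>0$. There are constants $c=c(s,L,\delta)$ and $C=C(s,L,\delta,\varepsilon)$ such that, for all $n,p\ge1$,
\begin{equation}
c\left(\sqrt p+pn^{-\kappa}\right)\le\Delta_{n,p}(\cP)\le C\left(\sqrt p+pn^{-\kappa+\varepsilon}\right).
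\label{eq:main}
\end{equation}
For $\cP_G$ the upper bound also holds with $\varepsilon=0$.
\end{theorem}

We now describe the test for $\cP_\alpha$ and $\cP_\rho$. Put $\nu=2\kappa-s$, so that $\nu=s/(2s+1)$ for $\cP_\alpha$ and $\nu=\min\{s,1/2\}$ for $\cP_\rho$. Define
\begin{gather*}
R=\lceil8/\varepsilon\rceil,\qquad k_*=\min\{\sqrt p,n^{\nu}\},\qquad m=\lfloor k_*^{1/(R+8)}\rfloor,\\
k=m^R,\qquad w=\lfloor n/(3\cdot2^Rk)\rfloor .
\end{gather*}
Suppose for now that $n\ge9\cdot4^R$. Since $k\le\sqrt n$, we then have $w\ge1$ and
\begin{equation}
m^8k\le k_*\le Cm^8k,\qquad m^8\le n^{\varepsilon},\qquad kw\ge cn .
\label{eq:par}
\end{equation}
Block $i$ consists of the times $wi+1,\ldots,w(i+1)$. We use the blocks whose indices lie in
\[
A=\Big\{2\sum_{l=0}^{R-1}i_l(2m)^l:\ 0\le i_l<m\Big\}\qquad\mbox{or}\qquad B=A+2(2m)^R .
\]
Each set has $k$ elements, and all these blocks lie in $[1,n]$. Cantor-type sets of this kind were used for mixing sequences by \citet{mpr}.

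Let $\eta=\delta/9$ and $\tau=(2p/\eta)^{1/2}$. Let $Z_i$ be $w^{-1/2}$ times the sum of the $X_t$ in block $i$, and set
\[
Z_i^*=Z_i\,I(|Z_i|\le3\tau),\qquad T_n=\frac1k\sum_{i\in A}\sum_{j\in B}Z_i^{*\top}Z_j^* .
\]
With the constant $C_0$ of Proposition \ref{prop:upper} below, we reject $\mathcal H_0$ if
\begin{equation}
\sqrt n\,|\bar X_n|>\tau\qquad\mbox{or}\qquad T_n>t_n:=9\tau^2C_0\left(p^{-1/2}+n^{-\kappa+\varepsilon}\right).
\label{eq:test}
\end{equation}

\subsection{Proof of the upper bounds}

\begin{proposition}\label{prop:upper}
Let $(\cP,\kappa)$ be $(\cP_\alpha,\kappa_\alpha)$ or $(\cP_\rho,\kappa_\rho)$, and let the noise law be in $\cP$. For $i\in A\cup B$, let $Y_i\in\mathbb R^p$ be a function of the observations in block $i$ such that
\[
|Y_i|\le1,\qquad \E(Y_iY_i^{\top})\preceq p^{-1}I_p .
\]
There is $C_0=C_0(s,L,\eta,\varepsilon)$ such that, with probability at least $1-\eta$,
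\[
\Big|\frac1k\sum_{i\in A}\sum_{j\in B}Y_i^{\top}Y_j\Big|\le C_0\left(p^{-1/2}+n^{-\kappa+\varepsilon}\right).
\]
\end{proposition}

\begin{proof}
For $0\le r\le R$, a \emph{cell of level $r$} is a subset of $A$ or of $B$ obtained by fixing the digits $i_r,\ldots,i_{R-1}$. It has $m^r$ elements, and each of $A$ and $B$ splits into $k_r=m^{R-r}$ such cells. A cell of level $r+1$ is the union of $m$ cells of level $r$, its children.

A cell of level $r$ lies in an interval $[x,x+(2m)^r)$, where $x$ is a multiple of $2(2m)^r$ that differs from cell to cell. Distinct cells of level $r$ are therefore at least $wm^r$ time units apart. By \eqref{eq:par}, the mixing coefficient across such a gap is at most $Ca_r$, where
\[
a_r=(k_r/n)^s .
\]
For a set $J$ of indices, put
\[
S_J=\sum_{i\in J}Y_iY_i^{\top},\qquad N(J)=\|S_J\|,\qquad Y_J=|J|^{-1/2}\sum_{i\in J}Y_i .
\]
The function $N$ is monotone and subadditive, and $Y_JY_J^{\top}\preceq S_J$ by the Cauchy--Schwarz inequality. We have to bound $Y_A^{\top}Y_B$, and we do so with three lemmas.

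\begin{lemma}[near orthogonality of the blocks]\label{lem:gram}
There is $\lambda=\lambda(s,L,\eta,\varepsilon)$ such that $\Prob(N(A)>\lambda)\le\eta/3$ and $\Prob(N(B)>\lambda)\le\eta/3$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Let $\pi_r(\lambda)$ be the maximum of $\Prob(N(J)>\lambda)$ over cells of level $r$. For a cell $Q$ of level $r+1$, $N(Q)$ is the norm of the Gram matrix $(Y_i^{\top}Y_j)_{i,j\in Q}$. Bounding its off-diagonal blocks in Frobenius norm gives
\[
N(Q)\le\max_JN(J)+\Big\{\sum_{I\ne J}\tr(S_IS_J)\Big\}^{1/2},
\]
where $I$ and $J$ range over the children of $Q$. The matrix $S_J'=S_J\,I(N(J)\le\lambda)$ satisfies $\tr\,S'_J\le m^r$, $\|S_J'\|_F^2\le\lambda m^r$ and $\E S'_J\preceq m^rp^{-1}I_p$. Hence \ref{F1} gives $\E\,\tr(S'_IS'_J)\le m^{2r}/p+C\lambda m^ra_r$. By Markov's inequality,
\begin{equation}
\pi_{r+1}(\lambda+1)\le m\pi_r(\lambda)+m^2\left(m^{2r}/p+C\lambda m^ra_r\right).
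\label{eq:pi}
\end{equation}
We also have $\pi_0(1)=0$, and $k^2/p\le m^{-16}$ by \eqref{eq:par}.

For $\cP_\alpha$ we have $\nu(1+s)\le s$, so $ka_r\le k^{1+s}n^{-s}\le m^{-8}$. Multiplying \eqref{eq:pi} by $k_{r+1}$ gives $k_{r+1}\pi_{r+1}(\lambda+1)\le k_r\pi_r(\lambda)+C\lambda m^{-7}$ for $\lambda\ge1$. Thus $\pi_R(R+1)\le Cm^{-7}$.

For $\cP_\rho$ we have $\nu\le s$, so $m^ra_r\le\max\{k,k^s\}n^{-s}\le m^{-8}$. Then \eqref{eq:pi} gives, for $\lambda\ge1$,
\begin{equation}
\pi_{r+1}(\lambda+1)\le m\pi_r(\lambda)+C\lambda m^{-6}.
\label{eq:pi2}
\end{equation}
We recover the factor $m$ by a stopping argument of Hoffmann-J{\o}rgensen type. For a cell $J$ of level $r$, let $\sigma$ be the first $i\in J$ with $N(J\cap(-\infty,i])>\lambda$, if there is one. At that index the norm is at most $\lambda+1$. So $N(J)>2\lambda+1$ forces $N(J\cap(\sigma,\infty))>\lambda$. Writing $\pi=\pi_r(\lambda)$ and using $\sum_i\Prob(\sigma=i)\le\pi$, we get
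\[
\Prob(N(J)>2\lambda+1)\le\sum_{i\in J}\Big\{\Prob(\sigma=i)\pi+Ca_0\sqrt{\Prob(\sigma=i)\pi}\Big\}\le\pi^2+Ca_0\sqrt k\,\pi .
\]
Since $\nu(s+1/2)\le s$, we have $a_0\sqrt k=k^{s+1/2}n^{-s}\le m^{-4}$. Now suppose that $\pi_r(\lambda_r)\le Cm^{-2}$. Then $\pi_{r+1}(\lambda_r+1)\le Cm^{-1}$ by \eqref{eq:pi2}, and the last display gives $\pi_{r+1}(2\lambda_r+3)\le Cm^{-2}$. The constants grow during only $R$ steps.

In both cases, $\pi_R(\lambda)\le Cm^{-2}$ for some constant $\lambda$. This proves the lemma if $Cm^{-2}\le\eta/3$. Otherwise $N(A)$ and $N(B)$ are at most $k=m^R\le(3C/\eta)^{R/2}$, and it suffices to enlarge $\lambda$.
\end{proof}

We next impose this bound by stopping. Order $B$ from left to right and $A$ from right to left, so that both run away from the gap between them. For a cell $J$, let $J^-$ be the set of indices on the same side that precede $J$. If $J$ has level $r$, define
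\[
\chi_J=I(N(J)\le\lambda),\qquad \chi_J^-=I\big(N(J^-)\le(R-r)\lambda\big),\qquad V_J=\chi_J^-\chi_JY_J .
\]
If $J$ is a child of $Q$, then $J^-\subset Q^-\cup Q$, so $\chi_Q^-\chi_Q=1$ implies $\chi_J^-\chi_J=1$. Therefore
\begin{equation}
V_Q=\chi_Q^-\chi_Q\,m^{-1/2}\sum_{J\ {\rm child\ of}\ Q}V_J .
\label{eq:nest}
\end{equation}
Among the cells of level $r$ on one side, let $J_*$ be the last with $\chi_{J_*}^-\chi_{J_*}=1$, if any. Summing over the cells of that level and side gives
\begin{equation}
\Big\|\sum_JV_JV_J^{\top}\Big\|\le N(J_*^-\cup J_*)\le(R+1)\lambda\le C .
\label{eq:bessel}
\end{equation}
For $0\le q,r\le R$, define
\[
W(q,r)=(k_qk_r)^{-1/2}\,\E\Big\{\sum_I\sum_J(V_I^{\top}V_J)^2\Big\}^{1/2},
\]
where $I$ runs over the cells of level $q$ in $A$ and $J$ over the cells of level $r$ in $B$.

\begin{lemma}[the finest level]\label{lem:start}
$W(0,0)\le C\left(p^{-1/2}+m^8n^{-\kappa}\right)$.
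\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:start}]
Let $S=\sum_{i\in A}V_{\{i\}}V_{\{i\}}^{\top}$, and let $S'$ be the same sum over $B$. Each depends only on its own side. Each has trace at most $k$, mean at most $kp^{-1}I_p$, and squared Frobenius norm at most $Ck$ by \eqref{eq:bessel}. By \ref{F1},
\[
W(0,0)^2\le k^{-2}\,\E\,\tr(SS')\le p^{-1}+Cn^{-s}/k .
\]
By \eqref{eq:par},
\[
(n^{-s}/k)^{1/2}\le Cm^4\left(n^{-s/2}p^{-1/4}+n^{-(s+\nu)/2}\right)\le C\left(p^{-1/2}+m^8n^{-s}+m^4n^{-\kappa}\right).
\]
The lemma follows because $\kappa\le s$.
\end{proof}

The next lemma is a martingale approximation carried out one scale at a time, as in \citet{pu}. Here it alternates between the two sides, and \eqref{eq:bessel} prevents an error made on one side from being aligned with many cells on the other.

\begin{lemma}[merging cells]\label{lem:step}
For $0\le r<R$ and $q\in\{r,r+1\}$,
\[
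W(q,r+1)\le CW(q,r)+C\left(p^{-1/2}+mn^{-\kappa}\right).
\]
The same holds with the two arguments of $W$ interchanged.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $U$ be the $k_q\times p$ matrix with rows $V_I^{\top}$, where $I$ runs over the cells of level $q$ in $A$. By \eqref{eq:bessel}, $\|U\|\le C$. For the cells $J$ of level $r$ in $B$, let $\mathcal F_J=\sigma(Y_i:i\in A\cup J^-)$. Both $U$ and $\chi_J^-$ are $\mathcal F_J$-measurable. Write
\[
e_J=\E(V_J|\mathcal F_J)=\chi_J^-(b_J+f_J),\qquad b_J=\E(\chi_JY_J),\qquad f_J=\E(\chi_JY_J|\mathcal F_J)-b_J .
\]
The vectors $U(V_J-e_J)$ are martingale differences. Embed them in $(\mathbb R^{k_q})^{k_{r+1}}$ by placing each in the component indexed by the parent $Q$ of $J$. Then \ref{F2} gives
\[
\E\Big\{\sum_Q\Big|\sum_{J\subset Q}U(V_J-e_J)\Big|^2\Big\}^{1/2}\le C\,\E\Big\{\sum_J|UV_J|^2\Big\}^{1/2}+C\,\E\Big\{\sum_J|Ue_J|^2\Big\}^{1/2}.
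\]
Also $\sum_Q|\sum_{J\subset Q}Ue_J|^2\le m\sum_J|Ue_J|^2$. Using \eqref{eq:nest} and $mk_{r+1}=k_r$, we obtain
\begin{equation}
W(q,r+1)\le CW(q,r)+C\Big(\frac{m}{k_qk_r}\Big)^{1/2}\E\Big\{\sum_J|Ue_J|^2\Big\}^{1/2}.
\label{eq:step}
\end{equation}
We bound the contributions of $b_J$ and $f_J$ to the last term separately.

Every cell $J$ satisfies $\E(Y_JY_J^{\top})\preceq kp^{-1}I_p$. Hence $|b_J|^2\le k/p$ and $\E(V_I^{\top}b_J)^2\le(k/p)^2$. By \eqref{eq:par}, the $b_J$ contribute at most $C\sqrt m\,k/p\le Cp^{-1/2}$.

Since $\|U\|\le C$ and $k_q\ge k_r/m$, the $f_J$ contribute at most $Cmk_r^{-1}\E(\sum_J|f_J|^2)^{1/2}$. The vector $\chi_JY_J$ has norm at most $\sqrt\lambda$ and depends only on the blocks of $J$, so \ref{F1} applies to $f_J$. For $\cP_\alpha$ it gives $\E\sum_J|f_J|\le Ck_ra_r$, and the contribution is at most
\[
Cma_r\le Cmn^{-s(1-\nu)}=Cmn^{-\kappa_\alpha}.
\]
For $\cP_\rho$ it gives $\E\sum_J|f_J|^2\le Ck_ra_r^2$, and the contribution is at most
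\[
Cmk_r^{s-1/2}n^{-s}\le Cmn^{-\kappa_\rho},
\]
because $1\le k_r\le\sqrt n$. This proves the first assertion. The mixing coefficients are symmetric in their two arguments, so the second follows by reversing time.
\end{proof}

Apply Lemma \ref{lem:step} along the path $(0,0),(0,1),(1,1),\ldots,(R,R)$, which has $2R$ steps. With Lemma \ref{lem:start} and \eqref{eq:par}, this gives
\[
\E\big\{|Y_A^{\top}Y_B|\,I(N(A)\le\lambda,\ N(B)\le\lambda)\big\}=W(R,R)\le C\left(p^{-1/2}+n^{-\kappa+\varepsilon}\right).
\]
Markov's inequality and Lemma \ref{lem:gram} complete the proof of the proposition.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
By \ref{A2}, $\Prob(\sqrt n|\bar X_n-\mu|>\tau)\le\eta$. The first rule in \eqref{eq:test} therefore has size at most $\eta$, and it has power at least $1-\eta$ if $\sqrt n|\mu|>2\tau$. This gives $\Delta_{n,p}\le Cp$, which suffices when $n$ is bounded. So assume $n\ge9\cdot4^R$ and $\sqrt n|\mu|\le2\tau$.

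Write $Z_i=\sqrt w\mu+\zeta_i$, where $\E(\zeta_i\zeta_i^{\top})\preceq2I_p$. Let $\Pi$ be the projection onto the orthogonal complement of $\mu$. The vectors
\[
Y_i=\Pi Z_i^*/(3\tau)=\Pi\zeta_i\,I(|Z_i|\le3\tau)/(3\tau)
\]
satisfy the conditions of Proposition \ref{prop:upper}. If $\mu=0$, it follows that $\Prob(T_n>t_n)\le\eta$. The test thus has size at most $2\eta$.

If $\mu\ne0$, put $u=\mu/|\mu|$ and $x_A=k^{-1/2}\sum_{i\in A}u^{\top}Z_i^*$, and define $x_B$ likewise. By the proposition, $T_n\ge x_Ax_B-t_n$ with probability at least $1-\eta$. Block $i$ is truncated only if $|\zeta_i|>\tau$, which has probability at most $\eta$. So at most half of the blocks of $A$ are truncated, except with probability $2\eta$. Moreover $k^{-1/2}\sum_{i\in A}\E|u^{\top}\zeta_i|\le\sqrt{2k}$. With probability at least $1-3\eta$, therefore,
\[
x_A\ge\tfrac12\sqrt{kw}\,|\mu|-\sqrt{2k}/\eta\ge c\sqrt n\,|\mu|-Cp^{1/4},
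\]
and the same holds for $x_B$. If $n|\mu|^2\ge C(\sqrt p+pn^{-\kappa+\varepsilon})$ with $C$ large, this lower bound exceeds $\sqrt{2t_n}$. The power is then at least $1-7\eta$, and the two errors sum to at most $\delta$.

For $\cP_G$, let $Z_1$ and $Z_2$ be the normalized sums of the first and last $w=\lfloor n/3\rfloor$ observations. Then
\[
Z_1^{\top}Z_2=w|\mu|^2+\sqrt w\,\mu^{\top}(\zeta_1+\zeta_2)+\zeta_1^{\top}\zeta_2 .
\]
The middle term is centered, with variance at most $8w|\mu|^2$. The last term has mean at most $2p\rho(w)$ in absolute value. Its variance is $\tr(\Omega_w^2)+\tr\{\Cov(\zeta_1,\zeta_2)^2\}\le8p$. Chebyshev's inequality now gives $\Delta_{n,p}(\cP_G)\le C(\sqrt p+pn^{-s})$.
\end{proof}

\subsection{Proof of the lower bounds}

For a noise law $P$ and $\theta\ge0$, let $P^{\theta}$ be the law of $(X_1,\ldots,X_n)$ when $\mu\sim N(0,\theta I_p)$ is independent of the noise. Thus $P^0$ is the null law. Let $P_{\rm iid}$ be the law of independent $N(0,I_p)$ vectors, and let ${\rm TV}$ denote total variation distance.

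\begin{proposition}\label{prop:lower}
For every $\eta\in(0,1)$ there is $c=c(s,L,\eta)$ such that the following hold for all $n,p\ge1$.
\begin{enumerate}[label={\rm(\alph*)}]
\item There are $P\in\cP_G$ and $\theta$ with $n\theta\ge cn^{-s}$ and $P^0=P_{\rm iid}^{\theta}$.
\item There are $P\in\cP_\alpha$ and $\theta$ with $n\theta\ge cn^{-s(s+1)/(2s+1)}$ and ${\rm TV}(P^0,P_{\rm iid}^{\theta})\le\eta$.
\item There are $P\in\cP_\rho$ and $\theta$ with $n\theta\ge cn^{-(2s+1)/4}$ and ${\rm TV}(P^0,P^{\theta})\le\eta$. This $P$ has $\Gamma(0)=I_p$ and $\Gamma(h)=0$ for all $h\neq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
All three laws have the following form. We take countably many independent latent variables, each attached to a finite interval. From them we build a symmetric banded matrix $H=(H_{tt'})_{t,t'\in\mathbb Z}$ with three properties:
\begin{itemize}
\item $\|H\|\le1/2$;
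\item the law of $H$ is invariant under shifts of time;
\item for $t\le t'$, the entry $H_{tt'}$ depends only on latent variables attached to subintervals of $[t,t']$.
\end{itemize}
Given the latent variables, the $p$ coordinates of $(\xi_t)$ are independent centered Gaussian sequences with covariance matrix $I+H$. Then \ref{A1} and \ref{A2} hold. Adding $\mu\sim N(0,\theta I_p)$ to the observations amounts to adding $\theta\one\one^{\top}$ to $H$ on $[1,n]^2$.

For a matrix $M$ indexed by $\mathbb Z$, write $M_h=(M_{tt'})_{t\le0,\,t'\ge h}$. Let $\cG_h$ be generated by the latent variables whose intervals lie in $(-\infty,0]$ or in $[h,\infty)$.

\begin{lemma}[mixing coefficients of a Gaussian mixture]\label{lem:mix}
Let
\[
\gamma_h=\sup_{d\ge1}2^d\,\big\|\E(H_h^{\otimes d}\,|\,\cG_h)\big\| .
\]
Then, for every $p$, we have $\alpha(h)\le\E\gamma_h$ and $\rho(h)\le\operatorname{ess\,sup}\gamma_h$.
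\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
It suffices to consider bounded functions $f$ of $(\xi_t)_{t\in T_-}$ and $g$ of $(\xi_t)_{t\in T_+}$, where $T_-\subset(-\infty,0]$ and $T_+\subset[h,\infty)$ are finite. Let $\mathcal L$ be generated by all the latent variables, and let $\Sigma_\pm\succeq I/2$ be the restrictions of $I+H$ to $T_\pm$. These two matrices are $\cG_h$-measurable and depend on disjoint sets of latent variables. Hence $\E(f|\mathcal L)$ and $\E(g|\mathcal L)$ are independent, and $\Cov(f,g)=\E\,\Cov(f,g|\mathcal L)$.

Given $\mathcal L$, standardize the two Gaussian vectors. Their cross-covariance is
\[
\Lambda=\big(\Sigma_-^{-1/2}H_{T_-T_+}\Sigma_+^{-1/2}\big)\otimes I_p .
\]
The Hermite expansion \citep[see][]{janson} gives $\Cov(f,g|\mathcal L)=\sum_{d\ge1}f_d^{\top}\Lambda^{\otimes d}g_d$. Here the coefficient tensors $f_d$ are functions of $\Sigma_-$ with $\sum_{d\ge1}|f_d|^2=\Var(f|\mathcal L)$, and similarly for $g_d$. Since $\|\E(\Lambda^{\otimes d}|\cG_h)\|\le\gamma_h$, conditioning on $\cG_h$ gives
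\[
|\Cov(f,g)|\le\E\big\{\gamma_h\sqrt{\Var(f|\mathcal L)\Var(g|\mathcal L)}\big\}.
\]
Taking indicators proves the first bound, and the Cauchy--Schwarz inequality proves the second.
\end{proof}

\medskip\noindent\emph{Part (a).} We use the device of \citet{liu}. Take $H_{tt'}=\theta\,I(|t-t'|<n)$ with $n\theta=c_0n^{-s}$. Then $\|H\|\le2n\theta$. By Lemma \ref{lem:mix}, $\rho(h)\le4c_0n^{-s}$ for $h<n$ and $\rho(h)=0$ for $h\ge n$. So $P\in\cP_G$ when $c_0$ is small, and $P^0=P_{\rm iid}^\theta$ because $H=\theta\one\one^{\top}$ on $[1,n]^2$.

\medskip\noindent\emph{Notation for parts (b) and (c).} Let $w\in[1,n]$ be an integer, chosen below. A \emph{site} is a pair $e=(u,v)\in\mathbb Z^2$ with $1\le v-u\le n$. It carries a latent variable $g_e$ attached to $[u,v]$. Let $\phi_u$ and $\psi_v$ be the unit vectors that equal $w^{-1/2}$ on $(u-2w,u-w]$ and on $[v+w,v+2w)$ respectively, and put $D_e=\phi_u\psi_v^{\top}$. We record four properties.
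\begin{enumerate}[label=(D\arabic*)]
\item \label{D1} If $(D_e)_{tt'}\ne0$, then $[u-w,v+w]\subset[t,t']$ and $t'-t<5n$.
\item \label{D2} The matrices $\sum_u\phi_u\phi_u^{\top}$, $\sum_v\psi_v\psi_v^{\top}$ and $\sum_eD_e$ have nonnegative entries. Their row and column sums are $w$, $w$ and $nw$, and these numbers bound their norms.
\item \label{D3} On $[1,n]^2$ we have $\sum_e(D_e+D_e^{\top})=w(\one\one^{\top}-F)$, where
\[
F_{tt'}=w^{-2}\,\big|\{(i,j)\in[0,w)^2:\ |t-t'|\le2w+i+j\}\big| .
\]
To see this for $t\le t'$, put $u=t+w+i$ and $v=t'-w-j$, and count the pairs with $v-u\ge1$. The entries of $F$ lie between $0$ and $1$ and vanish for $|t-t'|\ge4w$, so $\|F\|\le8w$.
\item \label{D4} Given $h$, call $e$ \emph{relevant} if $(D_e)_h\ne0$, which requires $u<2w$ and $v>h-2w$. Call $e$ \emph{exposed} if $v\le0$ or $u\ge h$, so that $g_e$ is one of the generators of $\cG_h$. At most $4wn$ sites are both relevant and exposed, and there are none if $h\ge2w$.
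\end{enumerate}

\medskip\noindent\emph{Part (b).} The idea is to cancel a small positive correlation at all lags, on average, by rare negative correlations between two distant blocks. Take
\begin{gather*}
w=\lceil n^{(s+1)/(2s+1)}\rceil,\qquad \omega=w/n,\qquad a=c_0nw^{-s-1},\\
q=\eta/n^2,\qquad\theta=aqw ,
\end{gather*}
where $c_0\le1/24$ is small. Then
\begin{equation}
a\le c_0,\qquad a\omega=c_0w^{-s},\qquad a^2\omega\le c_0^2n^{-s},\qquad n\theta=\eta c_0w^{-s}\ge cn^{-\kappa_\alpha}.
\label{eq:apar}
\end{equation}
Let the $g_e$ be Bernoulli$(q)$. Put $\chi_e=1$ if $g_{e'}=0$ for every other site $e'$ whose interval lies in $[u-w,v+w]$, and $\chi_e=0$ otherwise. Define
\[
K=\sum_e\chi_eg_eD_e,\qquad\bar K=q\sum_e\chi_eD_e,\qquad H=a(\bar K-K)+a(\bar K-K)^{\top}+\theta F .
\]
The law of $H$ is shift invariant, and by \ref{D1} its entries depend on the latent variables in the required way.

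Consider distinct sites $(u,v)$ and $(u',v')$ that both contribute to $K$. If $|u-u'|\le w$ and, say, $v'\le v$, then $[u',v']\subset[u-w,v+w]$, contradicting $\chi_{(u,v)}=1$. So $|u-u'|>w$, and likewise $|v-v'|>w$. The $\phi_u$ appearing in $K$ are therefore orthonormal, as are the $\psi_v$, and $\|K\|\le1$. By \ref{D2} and \ref{D3}, $\|\bar K\|\le\omega$ and $\|\theta F\|\le8a\omega$. Hence
\begin{equation}
\|H\|\le12a\le1/2,\qquad\|H_h+aK_h\|\le9a\omega .
\label{eq:Hb}
\end{equation}

With probability at least $1-\eta$, $g_e=0$ for all sites whose intervals lie in $[1,n]$. On this event, \ref{D1} and \ref{D3} show that $H=\theta\one\one^{\top}$ on $[1,n]^2$. Thus ${\rm TV}(P^0,P^\theta_{\rm iid})\le\eta$.

It remains to verify \ref{A3}. Let $\mathcal E\in\cG_h$ be the event that $g_e=1$ for some relevant exposed site. By \ref{D4}, $\Prob(\mathcal E)\le4\omega$, and $\mathcal E$ is empty for $h\ge2w$. On $\mathcal E$ we use $\gamma_h\le24a$, which follows from \eqref{eq:Hb}.

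Outside $\mathcal E$ we have $\E(g_e|\cG_h)\le q$ for every relevant site. Comparing entries and using \ref{D2} gives $\|\E(K_h|\cG_h)\|\le qnw\le\omega$. By orthonormality, $K_h^{\top}K_h$ is dominated by the restriction to $[h,\infty)^2$ of $\sum_{e\ {\rm relevant}}g_e\psi_v\psi_v^{\top}$. So $\|\E(K_h^{\top}K_h|\cG_h)\|\le\omega$, and the same holds for $K_hK_h^{\top}$. Together with \eqref{eq:Hb}, this gives, outside $\mathcal E$,
\begin{gather*}
\|\E(H_h|\cG_h)\|\le10a\omega,\\
\|\E(H_h^{\top}H_h|\cG_h)\|\le Ca^2\omega,\qquad\|\E(H_hH_h^{\top}|\cG_h)\|\le Ca^2\omega .
\end{gather*}
For $d\ge2$ and unit tensors $x$ and $y$,
\[
|x^{\top}H_h^{\otimes d}y|\le\|H_h\|^{d-2}\,\big|(H_h^{\top}\otimes I\otimes I^{\otimes(d-2)})x\big|\,\big|(I\otimes H_h\otimes I^{\otimes(d-2)})y\big| .
\]
The conditional Cauchy--Schwarz inequality therefore gives $2^d\|\E(H_h^{\otimes d}|\cG_h)\|\le Ca^2\omega$ outside $\mathcal E$, uniformly in $d\ge2$.

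If $h\ge4w$, the term $d=1$ vanishes. Indeed $F_h=0$, no relevant site is exposed, and $\chi_e(q-g_e)$ has mean zero given all the other latent variables. Lemma \ref{lem:mix} and \eqref{eq:apar} now yield
\[
\alpha(h)\le
\begin{cases}
Ca\omega=Cc_0w^{-s}, & h<4w,\\
Ca^2\omega\le Cc_0^2n^{-s}, & 4w\le h<5n,\\
0, & h\ge5n .
\end{cases}
\]
The constant $C$ is absolute, so \ref{A3} holds when $c_0$ is small.

\medskip\noindent\emph{Part (c).} Under $\rho$-mixing the small probability of an event such as $\mathcal E$ is of no help. Instead we hide the shift $\theta\one\one^{\top}$ in a dense random matrix. Take $w=\lceil\sqrt n\rceil$ and let the $g_e$ be $N(0,1)$. The matrix $\sum_eg_eD_e$ is unbounded on $\mathbb Z$, and we must truncate it without letting a site look outside its own interval.

\begin{lemma}[truncation from the inside]\label{lem:trunc}
There are indicators $\chi_e$, defined by a shift-invariant rule, with the following properties.
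\begin{enumerate}[label={\rm(\roman*)}]
\item $\chi_e$ is a function of $|g_e|$ and of the other $g_{e'}$ whose intervals lie in that of $e$.
\item $\|\sum_e\chi_eg_eD_e\|\le C_1\sqrt{wn}$ always, where $C_1$ depends only on $\eta$.
\item With probability at least $1-\eta/3$, $\chi_e=1$ for all sites whose intervals lie in $[1,n]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
A rectangle is a product $Q=I\times J$ of finite intervals, and its size is $|I|+|J|$. We call the elements of $I$ its rows and those of $J$ its columns. Let $K(Q)$ be the sum of $g_eD_e$ over the sites in $Q$, and write $|I|_w=\min\{|I|,w\}$. Call $Q$ \emph{good} if
\[
\|K(Q)\|\le\beta(|I|+|J|)\sqrt{|I|_w|J|_w},\qquad\beta(z)=2\sqrt{1+z/w}+C_2\sqrt{\log(3n)} .
\]
This threshold increases with $|I|$ and $|J|$. For any $(u,v)\in\mathbb Z^2$, let $O(u,v)$ be the quadrant $\{(u',v'):u'\ge u,\ v'\le v\}$. Put $\chi_{(u,v)}=1$ if the singleton $\{(u,v)\}$ and all rectangles contained in $O(u,v)\setminus\{(u,v)\}$ are good, and $\chi_{(u,v)}=0$ otherwise. The sites in $O(u,v)$ are those whose intervals lie in $[u,v]$, so (i) holds.

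The matrix with columns $\phi_u$, $u\in I$, has squared Frobenius norm $|I|$ and squared spectral norm at most $|I|_w$. The same is true for the $\psi_v$, and $|I|/|I|_w\le1+|I|/w$. By \ref{F3}, a rectangle fails to be good with probability at most $(3n)^{-C_2^2/2}$. There are at most $n^4$ rectangles in $[1,n]^2$, so for large $C_2=C_2(\eta)$ they are all good with probability at least $1-\eta/3$. All sites of $O(1,n)$ lie in $[1,n]^2$, so every rectangle in $O(1,n)$ is then good. This proves (iii).

For (ii) we adapt the dyadic argument for triangular truncation \citep{kp}. Let $S=\{(u,v):\chi_{(u,v)}=1\}$. We make three observations.

First, a rectangle $I\times J\subset S$ of size $z$ is the disjoint union of its corner $(\min I,\max J)$ and at most two other rectangles. All of them are good, because the corner is in $S$. Hence $\|K(I\times J)\|\le3\beta(z)\sqrt{|I|_w|J|_w}$.

Second, call a family of rectangles $I_l\times J_l$ \emph{separated} if the $I_l$ are pairwise disjoint and so are the $J_l$. For a separated family of rectangles contained in $S$, each of size at most $z$,
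\begin{equation}
\Big\|\sum_lK(I_l\times J_l)\Big\|\le9w\beta(z).
\label{eq:sep}
\end{equation}
To see this, take unit vectors $x$ and $y$. Let $x_l$ be the restriction of $x$ to the union of the supports of $\phi_u$, $u\in I_l$, and define $y_l$ from the $\psi_v$, $v\in J_l$. A given time lies in the support of $\phi_u$ for $w$ consecutive values of $u$. Of the $I_l$ that meet these values, at most two are not contained in them. Therefore $\sum_l|I_l|_w|x_l|^2\le3w$, and likewise for $y$. The first observation and the Cauchy--Schwarz inequality give \eqref{eq:sep}.

Third, $(u,v)\in S$ implies $O(u,v)\subset S$. In a rectangle of size $z$, each row thus meets $S$ in an initial segment of the columns, whose length is nondecreasing in the row. The boundary of $S$ is a monotone lattice path with $z$ steps. Cut the rectangle horizontally and vertically at the vertex reached after $\lfloor z/2\rfloor$ steps. Of the four pieces, which may be empty, one is contained in $S$ and one is disjoint from $S$. The other two form a separated family and have size at most $\lceil z/2\rceil$.

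All sites are covered by the squares $[in,(i+1)n)\times[jn,(j+1)n)$ with $j=i$ or $j=i+1$. These form two separated families. In each family, apply the cut to every square, then to every undecided piece, and so on. Let $2^{l_0}$ be the least power of $2$ that is at least $2n$. After $l$ rounds the undecided pieces are separated and have size at most $2^{l_0-l}$, so the same is true of the pieces in $S$ that are cut from them. After $l_0$ rounds the undecided pieces are empty. By \eqref{eq:sep},
\[
\Big\|\sum_e\chi_eg_eD_e\Big\|\le18w\sum_{l=0}^{l_0}\beta(2^l)\le Cw\left\{\sqrt{n/w}+C_2\log^{3/2}(3n)\right\}\le C_1\sqrt{wn},
\]
since $n/w\ge\sqrt n/2$. This proves (ii).
\end{proof}

For $0\le t'-t<4w$, let $y_{tt'}$ be further independent latent variables, attached to $[t,t']$, with density $\cos^2(\pi y/2)$ for $|y|\le1$. Let $Y$ be the symmetric banded matrix with these entries, so that $\|Y\|\le8w$. Define
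\[
H=a\sum_e\chi_eg_e(D_e+D_e^{\top})+a'Y,\qquad a=\frac{c_0n^{-s/2}}{\sqrt{wn}},\qquad a'=\frac{c_0n^{-s/2}}{w}.
\]
Then $\|H\|\le b:=(2C_1+8)c_0n^{-s/2}$, which is at most $1/2$ for small $c_0$. The other two required properties of $H$ follow from \ref{D1} and Lemma \ref{lem:trunc}.

By Lemma \ref{lem:trunc}(i), $\chi_eg_e$ has mean zero given all the other latent variables. Hence $\E H=0$, which gives $\Gamma(0)=I_p$ and $\Gamma(h)=0$ for $h\ne0$. By \ref{D4}, also $\E(H_h|\cG_h)=0$ for $h\ge4w$. Lemma \ref{lem:mix} yields
\[
\rho(h)\le
\begin{cases}
2b, & h<4w,\\
4b^2, & 4w\le h<5n,\\
0, & h\ge5n .
\end{cases}
\]
Since $4w\le8\sqrt n$, \ref{A4} holds when $c_0$ is small.

Finally, let $x=\eta/39$ and $\theta=awx/n$. Then $n\theta\ge xc_0n^{-(2s+1)/4}$. In the rest of the argument all matrices are restricted to $[1,n]^2$. Let $H^{\circ}$ be defined like $H$, with every $\chi_e$ replaced by $1$. Add $x/n$ to each $g_e$ whose interval lies in $[1,n]$, and add $\theta F_{tt'}/a'$ to each such $y_{tt'}$. By \ref{D3}, this turns $H^{\circ}$ into $H^{\circ}+\theta\one\one^{\top}$. The sum of the squared shifts is at most
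\[
x^2+4wn(\theta/a')^2=x^2(1+4w^4/n^2)\le65x^2 .
\]
Both latent densities $f$ satisfy $\int\{(\sqrt f)'\}^2\le\pi^2/4$. A shift by $z$ therefore has squared Hellinger distance $\int\{\sqrt{f(y)}-\sqrt{f(y-z)}\}^2dy\le\pi^2z^2/4$. This quantity is subadditive over products, and its square root bounds the total variation distance. So the laws of $H^{\circ}$ and $H^{\circ}+\theta\one\one^{\top}$ are within $13x=\eta/3$ of each other. By Lemma \ref{lem:trunc}(iii), the laws of $H$ and $H+\theta\one\one^{\top}$ are within $\eta$. The same Markov kernel maps these two laws to $P^0$ and $P^\theta$, which proves (c).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
All three classes contain $P_{\rm iid}$, for which the bound $c\sqrt p$ is classical \citep{baraud}. Indeed, if $\mu$ has independent coordinates $\pm(\Delta/np)^{1/2}$, then the chi-square divergence of the mixture from the null is $\cosh^p(\Delta/p)-1\le\exp\{\Delta^2/(2p)\}-1$.

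Next, apply Proposition \ref{prop:lower} with $\eta=(1-\delta)/3$. If $\mu\sim N(0,\theta I_p)$, then $\Prob(|\mu|^2<c_1p\theta)\le(ec_1)^{p/2}\le\eta$ for a small constant $c_1$. At the separation $\Delta=c_1pn\theta$, the two errors of any test therefore sum to at least $1-2\eta>\delta$. Part (a) gives the bound $cpn^{-\kappa}$ for $\cP_G$, and part (b) gives it for $\cP_\alpha$. Parts (a) and (c) together give it for $\cP_\rho$. The larger of $\sqrt p$ and $pn^{-\kappa}$ is at least half their sum, which completes the proof.
\end{proof}

\section{Two Sample Test}
\label{sec:two}

For \eqref{eq:two}, let $n=\min\{n_1,n_2\}$. The two samples are independent, and their noise laws range separately over $\cP$. Define the minimax separation as before, with $n|\mu^{(1)}-\mu^{(2)}|^2$ in place of $n|\mu|^2$.

\begin{corollary}
For each of the three classes, the two-sample minimax separation satisfies \eqref{eq:main}.
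\end{corollary}

\begin{proof}
The differences $(X_t^{(1)}-X_t^{(2)})/\sqrt2$, $t\le n$, satisfy \ref{A1} and \ref{A2}. When two independent sequences are combined, each of the coefficients $\alpha(h)$ and $\rho(h)$ is at most the sum of the two individual ones \citep[Section 5]{bradley}. The upper bound thus follows from Theorem \ref{thm:main} with $2L$ in place of $L$. For the lower bound, let the longer sample consist of independent $N(0,I_p)$ vectors. Averaging a two-sample test over this sample produces a one-sample test whose errors are no larger.
\end{proof}

\section{Asymptotic power}
\label{sec:power}

Let $p=p_n$ and $n\to\infty$. If $p=O(n^{\gamma})$ for some $\gamma<2\kappa$, then Theorem \ref{thm:main} shows that the minimax separation is of exact order $\sqrt p$, the scale that appears in \eqref{eq:power}. Above the critical dimension, no valid test can have that power function throughout the class.

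\begin{corollary}\label{cor:power}
Fix a level $\alpha_0\in(0,1)$.
\begin{enumerate}[label={\rm(\alph*)}]
\item Suppose that $p/n^{2\kappa_\alpha}\to\infty$, and let $\varphi_n$ have size at most $\alpha_0+o(1)$ over $\cP_\alpha$. Then there are $\mu_n$ with $n|\mu_n|^2/\sqrt p\to\infty$ such that $\varphi_n$ has power at most $\alpha_0+o(1)$ against independent $N(\mu_n,I_p)$ observations.
\item Suppose that $p/n^{s+1/2}\to\infty$. There are laws $P_n\in\cP_\rho$, with $\Gamma(0)=I_p$ and $\Gamma(h)=0$ for $h\ne0$, for which the following holds. Whenever $\E_{0,P_n}\varphi_n\le\alpha_0+o(1)$, there are $\mu_n$ with $n|\mu_n|^2/\sqrt p\to\infty$ and $\E_{\mu_n,P_n}\varphi_n\le\alpha_0+o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply part (b) or (c) of Proposition \ref{prop:lower} with $\eta=\eta_n\to0$ so slowly that $\sqrt p\,n\theta\to\infty$. The power averaged over $\mu\sim N(0,\theta I_p)$ is at most $\alpha_0+o(1)$. Since $p\to\infty$, the set $\{|\mu|^2\ge p\theta/2\}$ has probability tending to one. It therefore contains a point at which the power is at most $\alpha_0+o(1)$.
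\end{proof}

In both parts the alternative has $\Omega_n=I_p$, so \eqref{eq:power} would predict power tending to one. In part (b) the test may even use the exact law of the noise. In particular, $(n\bar X_n^{\top}\bar X_n-\tr\,\Omega_n)/\sqrt{2\tr(\Omega_n^2)}$ is not tight under $P_n$ and $\mathcal H_0$, since otherwise it would give a test with power tending to one. This is the leading term whose asymptotic normality \citet{cho} prove in the $M$-dependent Gaussian model. Here the quantities $\tr\,\Omega_n$ and $\tr(\Omega_n^2)$ are known, so better estimators of them cannot help.

\section{Concluding remarks}
\label{sec:end}

Three points about the scope of the results deserve mention. First, Theorem \ref{thm:main} identifies the exponents exactly, and it gives the rate up to constants when $p=O(n^\gamma)$ with $\gamma<2\kappa$. For larger $p$, the two bounds for $\cP_\alpha$ and $\cP_\rho$ may differ by a factor $n^{\varepsilon}$, and we have not determined whether this factor can be removed. The test \eqref{eq:test} uses $s$, $L$ and the scale in \ref{A2}, and its constants are large. It establishes the rate, and we make no claim about its limiting distribution.

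Second, the exponents are not an effect of heavy tails. The upper bounds use only second moments. The processes in Proposition \ref{prop:lower} are conditionally Gaussian with covariance between $I/2$ and $3I/2$, so they are uniformly sub-Gaussian. Adding a sub-Gaussian assumption would therefore leave the rates unchanged. As usual in minimax lower bounds, these processes depend on $n$.

Finally, the choice of mixing coefficient matters. Under $\beta$-mixing, the sums over the first and last thirds of the sample are within $\beta(\lfloor n/3\rfloor)$ of an independent pair in total variation. For large $n$, their inner product then attains the rate $\sqrt p$ in every dimension, however slowly $\beta(h)$ tends to zero. Strong mixing and $\rho$-mixing, which often play the same role as $\beta$-mixing in fixed dimension, lead instead to the two different critical dimensions $n^{2s(s+1)/(2s+1)}$ and $n^{\min\{2s,\,s+1/2\}}$.

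\end{document}
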